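# Compressing ZDDs for Submodular Orienteering: A Sharp Threshold for Near-Euclidean Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-suppressed binary decision diagram (ZDD) of all feasible paths can be built once and then searched approximately for any monotone submodular objective, but it can be exponentially large. We ask how small it can become if paths are discarded before the objective is known. We consider complete graphs on points of $\mathbb{R}^d$, for fixed $d\ge2$, whose costs are integer metrics within a constant factor of the Euclidean distance. The stored paths must respect budget $B$, and for every objective one of them must attain an $\alpha$ fraction of the optimum for budget $\beta B$, where $\alpha\le1$ and $\beta<1$ are constants. If $\alpha\beta<1/d$, we construct such a ZDD of size quasi-polynomial in $B$. If $\alpha\beta>1/d$, there are instances, with the constant factor depending on $d,\alpha,\beta$, that require size $2^{\Omega(B)}$ under every variable order. Up to the constant in the exponent, this is the size of an explicit list of all feasible paths.

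## 1 Introduction

Many sensing and routing tasks ask for a substructure of a graph that maximizes a monotone submodular function. Recall that $f:2^V\to\mathbb{R}_+$ is *monotone submodular* if the gain $f(v\mid A):=f(A\cup\{v\})-f(A)$ is nonnegative and does not increase as $A$ grows. We always assume $f(\emptyset)=0$. A basic example is the *submodular orienteering problem* (Chekuri and Pál 2005):

**SOP:** Among the $s$-$t$ paths of cost at most $B$, find one whose vertex set maximizes $f$.

Sakaue, Nishino, and Yasuda (2018) solve such problems in two stages. They compile all feasible solutions into a ZDD (Minato 1993), and then run a dynamic program, GreedyDP, on it. The result is a $(1-c)$-approximation, where $c$ is the curvature of $f$. Since the first stage ignores $f$, one diagram can serve a robot whose objective changes every day.

The first stage is exact and can take exponential space, although the second is only approximate. This suggests a question: *how much solution quality must be given up to make the reusable ZDD small?* Two features make it difficult. We must decide which paths to discard without seeing the objective. Moreover, a ZDD has a single variable order, so a good path may cross the cuts of that order very often.

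### 1.1 Our Contribution

Let $d\ge2$ and $\kappa\ge1$. A *$(d,\kappa)$-instance* consists of a complete graph $G=(V,E)$ with $V\subset\mathbb{R}^d$, distinct $s,t\in V$, an integer budget $B\ge2$, and an integer-valued metric $\rho$ of edge costs such that

$$\|u-v\|\le\rho(u,v)\le\kappa\|u-v\|\qquad(u,v\in V),$$

where $\|\cdot\|$ is the Euclidean norm. For example, shortest-path distances in a rectangular unit grid give a $(2,\sqrt2)$-instance. Let $\mathcal F(B)$ be the family of simple $s$-$t$ paths of cost at most $B$.

We call $\mathcal F'\subseteq\mathcal F(B)$ an *$(\alpha,\beta)$-restriction* if, for every monotone submodular $f$ and every $P\in\mathcal F(\beta B)$, some $X\in\mathcal F'$ satisfies

$$f(V(X))\ge\alpha f(V(P)).$$

For constants $\alpha\in(0,1]$ and $\beta\in(0,1)$, we prove the following.

- If $\alpha\beta<1/d$, then for every fixed $\kappa$, every $(d,\kappa)$-instance has an $(\alpha,\beta)$-restriction with a ZDD of size $2^{\mathrm{polylog}\,B}$ (Theorem 1).
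- If $\alpha\beta>1/d$, then for some fixed $\kappa=\kappa(d,\alpha,\beta)$, there are instances on which every such ZDD has size $2^{\Omega(B)}$. This holds for all variable orders and already for linear objectives (Theorem 2).

In the plane, then, an arbitrarily small constant fraction of budget slack lets one quasi-polynomial ZDD retain half of the optimum for all objectives at once. No larger constant is possible for all fixed $\kappa$ and all such slacks.

The upper bound rests on a vertex order whose cuts are jagged at every scale. Any path can be rerouted so that it rarely crosses each cut, at roughly $d$ times its cost. The lower bound is topological: every order has $d$ intervals that meet along a long connected set.

### 1.2 Related Work

Diagrams that store only some feasible solutions are called *restricted* decision diagrams (Bergman et al. 2016). They are usually built heuristically for a given objective. Unconditional lower bounds for dynamic programs that work for all weights were proved by Jukna and Seiwert (2020) for approximation, and by Kluk and Nederlof (2025) for exact connectivity problems. We know of no earlier study of the size of $(\alpha,\beta)$-restrictions.

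When the objective is known in advance, SOP can be approximated without compiling the feasible set (Chekuri and Pál 2005; Rohwedder and Zenklusen 2026; Rohwedder 2026). Euclidean orienteering with unit rewards even has an approximation scheme (Chen and Har-Peled 2008). These algorithms do not produce one ordered diagram for all objectives.

The closest earlier work concerns the *universal traveling salesman problem*, in which every subset of points is visited in one fixed order. In the plane, the space-filling order of Platzman and Bartholdi (1989) gives a polynomial-size $(1,\Omega(1/\log B))$-restriction. Christodoulou and Sgouritsa (2017) gain a doubly logarithmic factor on grids. Tours that follow a fixed order of the square cannot be constant-competitive (Hajiaghayi, Kleinberg, and Leighton 2006; Kravaris 2024). We use the memory of a ZDD to depart from the order. At quasi-polynomial size, this replaces the growing loss by the optimal constant.

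Our proofs borrow several ideas. Patching and random shifts come from Arora (1998); see also Talwar (2004). Their guarantee holds for each tour with high enough probability, whereas we need one decomposition for all tours. Summing triangle-inequality defects over scales is inspired by Jones (1990), and accounting for the excess of a path follows Blum et al. (2007). The lower bound uses the standard splicing argument for decision diagrams (Wegener 2000) and a level-set theorem of Dybowski and Górka (2024). The map to which we apply that theorem was suggested by the stretched point sets of Bukh, Matoušek, and Nivasch (2011).

## 2 ZDD Construction

We first recall the properties of ZDDs that we need, and then describe the restricted diagram.

### 2.1 Zero-suppressed Binary Decision Diagrams

We use the model of Sakaue, Nishino, and Yasuda (2018). The label set $I=E\cup V$ is totally ordered. A ZDD is a directed acyclic graph with node set $N$, a root, and terminals $\mathbf 0$ and $\mathbf 1$. Its size is $|N|$. Each nonterminal node has a label, a 0-arc, and a 1-arc, and labels strictly increase along arcs.

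A *route* from the root to $\mathbf 1$ *selects* the labels of the nodes that it leaves by 1-arcs. The ZDD *stores* $\mathcal F'$ if the selected sets are exactly the sets $X\cup V(X)$ with $X\in\mathcal F'$. By Theorem 1 of that paper, GreedyDP finds a $(1-c)$-approximate solution over $\mathcal F'$. It uses $O(|N|)$ evaluations of $f$.

Given a vertex order, the *cutwidth* of a path is the maximum, over all prefixes of the order, of the number of its edges with exactly one end in the prefix.

### 2.2 VoronoiZDD

Our order comes from a Voronoi diagram with two properties: few places are close to $d+1$ regions, and a nearly straight path cannot stay on the boundaries.

**Lemma 1.** *For every $d\ge2$ there are an integer $\Lambda\ge4$ and a discrete periodic set $S\subset\mathbb{Q}^d$ of sites, with every point of $\mathbb R^d$ within $1/4$ of $S$, such that the following holds. Call $x$ a $k$-fold point if the closed ball of radius $3/\Lambda$ around $x$ meets at least $k$ closed Voronoi regions of $S$.*

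*(a) The $(d+1)$-fold points in any ball of radius $1$ can be covered by at most $\Lambda/2$ balls of radius $1/\Lambda$.*

*(b) Let $x_1,\dots,x_k$ lie within distance $1$ of $x_1$, with consecutive points more than $1/\Lambda$ apart. If $\sum_{i<k}\|x_{i+1}-x_i\|-\|x_k-x_1\|\le\Lambda^{-3}$, then at most $\Lambda/2$ of these points are $2$-fold.*

Let $L=O(\log B)$ be the least integer with $\Lambda^L\ge2\kappa B$, and put $\delta_j:=\Lambda^{L-j}/(2\kappa)$ for $j\ge0$. Then $B\le\delta_0<\Lambda B$, and distinct vertices are more than $\delta_L$ apart. Algorithm 1 rounds each vertex to successively coarser copies of $S$ and sorts by the results.

**Algorithm 1** VoronoiZDD$(G,\rho,s,t,B,K)$

1. Delete every vertex $v\ne t$ with $\rho(s,v)>B$.
2. Set $\sigma_j(v)=v$ for all $v\in V$ and $j\ge L$.
3. For $j=L-1,\dots,0$, let $\sigma_j(v)$ be the point of $\delta_jS$ nearest to $\sigma_{j+1}(v)$, breaking ties lexicographically.
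4. Sort $V$ lexicographically by $(\sigma_0(v),\dots,\sigma_L(v))$, obtaining $v_1,v_2,\dots$.
5. Order $I$ by listing, for $i=1,2,\dots$, the edges $v_iv_l$ with $l>i$ and then $v_i$.
6. Return a ZDD of all paths in $\mathcal F(B)$ with cutwidth at most $K$.

Step 6 is a frontier-based search (Kawahara et al. 2017). All proofs are in the appendix.

**Theorem 1.** *For every $d\ge2$ there is $\gamma$ with the following property. Fix $\kappa\ge1$, $\alpha\in(0,1]$, and $\beta\in(0,1)$ with $\alpha\beta<1/d$. For a suitable $K=O(\log^{\gamma}B)$, Algorithm 1 returns, on every $(d,\kappa)$-instance, a ZDD of size $2^{O(\log^{\gamma+1}B)}$ that stores an $(\alpha,\beta)$-restriction. For rational input it is deterministic and takes time polynomial in this bound and the input size.*

Taking $\alpha=1/d$ and $\beta=1-\varepsilon$ gives the following.

**Corollary 1.** *For fixed $d$, $\kappa$, and $\varepsilon\in(0,1)$, every $(d,\kappa)$-instance with $\mathcal F((1-\varepsilon)B)\neq\emptyset$ has one ZDD of size $2^{\mathrm{polylog}\,B}$ on which, for every monotone submodular $f$ of curvature $c$, GreedyDP finds $X\in\mathcal F(B)$ with*

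$$f(V(X))\ge\frac{1-c}{d}\max_{P\in\mathcal F((1-\varepsilon)B)}f(V(P)).$$

## 3 Lower Bound

Neither another variable order nor another choice of stored paths can improve the threshold.

**Theorem 2.** *Fix $d\ge2$ and $\alpha,\beta\in(0,1]$ with $\alpha\beta>1/d$. There are $\kappa$ and $(d,\kappa)$-instances with arbitrarily large $B$ and $|V|=\Theta(B^d)$ on which every ZDD storing an $(\alpha,\beta)$-restriction has size $2^{\Omega(B)}$. This holds for every order of $I$, even if the guarantee is required only for objectives $f(A)=|A\cap W|$ with $W\subseteq V$.*

The instances are grids on which a robot can either walk or pay a fixed takeoff cost and fly faster.

The exponent is tight up to a constant. In any $(d,\kappa)$-instance, only $O(k^d)\le2^{O(k)}$ vertices are at cost $k$ from a given vertex. There are at most $2^B$ sequences of positive edge costs with sum at most $B$. Hence $|\mathcal F(B)|\le2^{O(B)}$, and listing all feasible paths gives a ZDD of size $2^{O(B)}$.

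## 4 Conclusions and Discussions

We showed that, over the class of near-Euclidean integer metrics in $\mathbb R^d$, the worst-case size of a reusable ZDD for SOP changes from quasi-polynomial to exponential at $\alpha\beta=1/d$.

The result has several limits. Its constants are large, and we make no claim about practical performance. Theorem 1 needs budget slack and uses shortcuts, so it covers the metric closure of a grid but not simple paths confined to grid edges. Theorem 2 concerns a single ordered diagram, and its $\kappa$ grows as $\alpha\beta$ approaches $1/d$.

We leave open the case $\alpha\beta=1/d$, the threshold for exactly Euclidean or Manhattan costs, and whether polynomial size suffices below the threshold.

## Appendix

### Proof for Lemma 1

Let $a$ be the reciprocal of an integer, with $16d^{3/2}a\le1/4$. Obtain $S$ by moving each point of $a\mathbb Z^d$ by at most $a/4$, periodically with period $10$ in each coordinate. Every point is then within $a\sqrt d\le1/4$ of $S$.

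We require two properties of the sites in any ball of radius $2$. Any $d+1$ of them are affinely independent, and the difference vectors of any $d$ disjoint pairs are linearly independent. No two of these sites are periodic copies of each other. The requirements therefore exclude only the zeros of finitely many nonzero polynomials in the displacements, and rational displacements can meet them. By finiteness, there is $\lambda>0$ such that every resulting basis $w_1,\dots,w_d$ of difference vectors satisfies

$$\max_i|\langle u,w_i\rangle|\ge\lambda\|u\|\qquad(u\in\mathbb R^d).$$

Now fix $S$ and let $\Lambda$ be large. If the ball of radius $3/\Lambda$ around $x$ meets the regions of $z\ne z'$, then both sites are within $2a\sqrt d\le1/2$ of $x$. The ball also meets their bisector, so

$$|\langle x-(z+z')/2,\;z-z'\rangle|\le3/\Lambda.\tag{1}$$

(a) By (1), two points that are $(d+1)$-fold through the same $d+1$ sites are within $6/(\lambda\Lambda)$ of each other. The number of relevant tuples of sites is bounded independently of $\Lambda$, and hence so is the number of balls needed.

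(b) Assume $k\ge2$. Let $y_i=x_{i+1}-x_i$, and let $u$ be the unit vector from $x_1$ towards $x_k$. The nonnegative numbers $\|y_i\|-\langle u,y_i\rangle$ sum to at most $\Lambda^{-3}$. Therefore

$$\langle u,y_i\rangle\ge\frac1{2\Lambda},\qquad\left\|\frac{y_i}{\|y_i\|}-u\right\|\le\frac2\Lambda.$$

Consider pairs of sites within distance $2$ of $x_1$ and distance $1$ of each other. Call such a pair $z,z'$ *parallel* if $|\langle u,z-z'\rangle|<\lambda$. There are no $d$ disjoint parallel pairs, so some set of at most $2d$ sites meets all of them. The number of $x_i$ within $2a\sqrt d$ of these sites is at most $2d(8a\sqrt d\,\Lambda+1)\le\Lambda/4+2d$.

For any other pair, $\langle x_i,z-z'\rangle$ is monotone in $i$ with steps at least $\lambda/(2\Lambda)$, provided $\Lambda\ge4/\lambda$. So at most $12/\lambda+1$ of the points satisfy (1) for that pair. In total, the number of $2$-fold points is at most $\Lambda/4$ plus a quantity independent of $\Lambda$. ∎

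### Proof for Theorem 1

We may assume $\mathcal F(B)\ne\emptyset$. Unless stated otherwise, constants in $O(\cdot)$ depend only on $d$ and $\kappa$, and distances are Euclidean.

#### Hierarchies and patching

A *hierarchy* is a sequence of partitions of $V$ into *cells* at levels $j=0,1,\dots$, each refining the previous one. Level-$j$ cells have diameter at most $\delta_j$, and each splits into at most $b$ cells, where $b$ depends only on $d$. Cells at levels $j\ge L$ are thus singletons.

For $u\ne v$, put $U(u,v):=\delta_j$, where $j$ is the first level that separates them. This is an ultrametric. We write $\rho(Q)$ and $U(Q)$ for sums over the edges of a path $Q$.

Since $\|\sigma_j(v)-v\|\le\delta_j/2$, the fibers of the maps $\sigma_j$ form a hierarchy, the *Voronoi hierarchy*. A ball of radius $O(\delta_j)$ meets $O(1)$ of its level-$j$ cells. Every prefix of our vertex order is a disjoint union of $O(L)$ of its cells. Unless another hierarchy is specified, "cell" refers to this one.

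**Lemma 2.** *For any hierarchy, path $Q$, and $M\ge1$, there is a path $Q'$ with the same ends and vertex set such that $\rho(Q')\le\rho(Q)+U(Q)/M$ and $Q'$ enters or leaves each cell $O(M^{\gamma_0})$ times, where $\gamma_0=\log_\Lambda b$.*

*Proof.* Let $Q'$ minimize $\rho+U/M$ among paths with these ends and vertices. The cost bound is immediate. Orient $Q'$, and let $k$ be the least integer with $\Lambda^k>2\kappa M+1$.

Suppose that two edges $u\to v$ and $u'\to v'$ leave a level-$j$ cell, with $u,u'$ in the same level-$(j+k)$ cell. Replace them by $uu'$ and $vv'$, reversing the subpath between them. This increases $\rho$ by at most $2\rho(u,u')\le2\kappa\delta_{j+k}$. Both old edges have $U$-length at least $\delta_j$, and $U(v,v')$ is at most the larger of these lengths. So $U$ decreases by at least $\delta_j-\delta_{j+k}>2\kappa M\delta_{j+k}$, contradicting minimality.

Hence at most $b^k=O(M^{\gamma_0})$ edges leave the cell, and at most $b^k+1$ enter it. ∎

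#### How a path meets the cells

Let $P$ be an oriented path with $\rho(P)\le2B$. For $j\ge L$, all its vertices are *level-$j$ anchors*. For $j<L$, scan the level-$(j+1)$ anchors in order. Keep the first, and keep each later one that is more than $\delta_j$ from the last one kept. The kept vertices are the level-$j$ anchors.

A *level-$j$ piece* $J$ consists of a level-$j$ anchor and the subsequent vertices before the next one. We write $\delta(J):=\delta_j$ and regard pieces of different levels as distinct. Pieces are nested, there are $O(B/\delta_j)$ at level $j$, and each lies within $2\delta_j$ of its anchor.

We use the following observation.

> **(∗)** Let $h\le i<j$. If a level-$j$ piece with anchor $x$ meets $k\ge2$ cells of level $h$, then $x/\delta_i$ is $k$-fold.

Indeed, $j<L$, and $\sigma_i$ takes at least $k$ values on the piece. For each of its vertices $v$, the point $\sigma_{i+1}(v)$ lies in the Voronoi region of $\sigma_i(v)$ and within $3\delta_{i+1}$ of $x$.

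Fix an integer $T\ge1$. A piece of level $j\ge T$ is *mixed* if it meets at least two cells of level $j-T$, and *crowded* if it meets more than $d$.

**Lemma 3.** *(a) $\sum_{J\text{ mixed}}\delta(J)=O((1+L2^{-T})B)$.*

*(b) For each $j\ge T$, the anchors of the crowded level-$j$ pieces can be covered by $O(2^{-T}B/\delta_j)$ balls of radius $\delta_j$.*

*Proof.* (a) For a level-$j$ piece $J$ whose level-$(j+1)$ anchors are $x_1,\dots,x_k$, put

$$e(J):=\sum_{i<k}\|x_{i+1}-x_i\|-\|x_k-x_1\|.$$

Let $e_j$ be the sum of $e(J)$ over level $j$. Consider the polygonal line through the level-$j$ anchors and then the last vertex of $P$. Its length grows by at least $e_j$ from level $j$ to level $j+1$, and never exceeds $\rho(P)$. Thus $\sum_je_j\le2B$.

For $j\ge h$, let $m_{h,j}$ be $\delta_j$ times the number of level-$j$ pieces that meet at least two level-$h$ cells. Every piece counted in $m_{h,j+1}$ has a parent $J$ counted in $m_{h,j}$.

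If $e(J)\le\Lambda^{-3}\delta_j$, then (∗) and Lemma 1(b) show that at most $\Lambda/2$ children of $J$ are counted. They contribute at most $\delta_j/2$. Otherwise, all $k$ children contribute at most $k\delta_{j+1}\le2\delta_j+e(J)=O(e(J))$. Consequently,

$$m_{h,j+1}\le m_{h,j}/2+O(e_j).$$

Since $m_{h,h}=O(B)$, we obtain

$$m_{h,h+T}=O\Big(2^{-T}B+\sum_{i=0}^{T-1}2^{\,i-T}e_{h+i}\Big).$$

Summing over $h<L$ proves (a).

(b) Cover $V(P)$ by $O(B/\delta_{j-T})$ balls of radius $\delta_{j-T}$. For $i=j-T,\dots,j-1$, use (∗) and Lemma 1(a) to replace each ball of radius $\delta_i$ by at most $\Lambda/2$ balls of radius $\delta_{i+1}$ that still cover the anchors in question. ∎

#### Rerouting a path

**Lemma 4.** *There is $\gamma=\gamma(d)$ such that, for every fixed $\varepsilon>0$ and every $x$-$y$ path $P$ with $\rho(P)\le B$, some $x$-$y$ path $Q$ on $V(P)$ has cutwidth $O_\varepsilon(L^\gamma)$ and satisfies*

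$$\rho(Q)-\rho(x,y)\le d\,\big(\rho(P)-\rho(x,y)\big)+\varepsilon B.\tag{2}$$

*Proof.* Let $p$ be a large integer. We prove (2) with error $O(B/p)$, which suffices.

*Step 1: Limiting the density of anchors.* Take nested cubical grids of sides $\delta_j/\sqrt d$ with a common uniformly random shift. They form a hierarchy, which is used only in this step. An edge $uv$ is separated at level $j$ with probability at most $d\|u-v\|/\delta_j$. So for some shift, $U(P)\le d(L+1)B$.

Apply Lemma 2 with $M=d(L+1)p$ and rename the result $P$. The cost grows by at most $B/p$, and $P$ now leaves each cube $O((pL)^{\gamma_0})$ times. Between two consecutive level-$j$ anchors, $P$ must leave the level-$j$ cube of the first. Hence, for all $j$, every ball of radius $\delta_j$ contains at most $\mu=O((pL)^{\gamma_0})$ level-$j$ anchors, where we take $\mu\ge1$.

*Step 2: Choosing levels.* Let $T$ be the least integer with $2^T\ge pL\mu\Lambda^{pd}$. By Lemma 3(a), the sum of $\delta(J)$ over all mixed pieces is $O(B)$. Choose a residue class of levels modulo $p$ that contributes $O(B/p)$, and call its levels $j\ge T$ *active*. From now on we consider only pieces of active levels.

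For a crowded level-$j$ piece $J$, let $n(J)$ be the number of level-$(j+p)$ pieces in it. Their anchors lie in the balls of Lemma 3(b) enlarged to radius $3\delta_j$. Each such ball contains $O(\mu\Lambda^{pd})$ level-$(j+p)$ anchors. Crowded pieces occur only at levels $j<L$, so

$$\sum_{J\text{ crowded}}n(J)\,\delta(J)=O(L\mu\Lambda^{pd}2^{-T}B)=O(B/p).\tag{3}$$

*Mark* a piece if it is mixed or lies in a crowded piece of the preceding active level. Then

$$\sum_{J\text{ marked}}\delta(J)=O(B/p).\tag{4}$$

*Step 3: Sorting.* Let $j_1<j_2<\cdots$ be the active levels. Give each vertex of $P$ the key

$$(\text{level-}j_1\text{ piece},\ \text{level-}(j_1-T)\text{ cell},\ \text{level-}j_2\text{ piece},\ \text{level-}(j_2-T)\text{ cell},\ \dots).$$

Compare pieces by their order along $P$ and cells by any fixed order. The keys are distinct, since pieces eventually become singletons. Let $Q_0$ visit $V(P)$ in lexicographic order of the keys.

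A *group* of a level-$j$ piece is a nonempty intersection of the piece with a level-$(j-T)$ cell. Each group forms a subpath of $Q_0$, and each piece has $O(1)$ groups.

Arrange the marked pieces in a tree by nesting, with $P$ itself as an additional root that has a single group. For a member $J$ of this tree, define:

- $q(J)$, the number of its groups;
- $\ell(J)$, the total cost of the subpaths of $Q_0$ formed by these groups;
- $w(J)$, the cost of the edges of $P$ that lie inside $J$ but inside none of its children in the tree.

The values $w(J)$ sum to $\rho(P)$. We claim that

$$\ell(J)\le q(J)\,w(J)+\sum_{J'\text{ child of }J}\big(\ell(J')+O(\delta(J'))\big).\tag{5}$$

Divide $J$ into *parts*: its children and the remaining single vertices. Take two vertices in one group of $J$ but in different parts. Their keys cannot first differ in a cell entry, because they would then share a mixed piece of a later level, and hence a child. So their order in $Q_0$ agrees with their order in $P$.

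Each group therefore passes through the parts in the order of $P$, possibly skipping some. By the triangle inequality, its edges between different parts cost at most $w(J)$ plus twice the sum of the $\rho$-diameters of the children. Inside a child $J'$, the edges of $Q_0$ either lie in groups of $J'$ or join two of them. The former cost $\ell(J')$. There are $O(1)$ of the latter, each of cost $O(\delta(J'))$. Summing over the $q(J)=O(1)$ groups proves (5).

If $J$ is not crowded, then $q(J)\le d$. If it is crowded, all its pieces at the next active level are marked. Then $w(J)$ counts fewer than $n(J)$ edges, so $q(J)w(J)=O(n(J)\delta(J))$. Write $w_0$ for the value of $w$ at the root. Expanding (5) and using (3) and (4) gives

$$\rho(Q_0)\le w_0+d\,(\rho(P)-w_0)+O(B/p).$$

By (4) and the triangle inequality, $w_0\ge\rho(x,y)-O(B/p)$. Thus $Q_0$ satisfies the inequality in (2) with error $O(B/p)$.

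The first vertex of $Q_0$ lies in the same part of the root as $x$, and the last lies in the same part as $y$. Prepend $x$, append $y$, and shortcut their other occurrences. This gives an $x$-$y$ path $Q_1$, and adds $O(B/p)$ to $\rho$ and at most $2\delta_0$ to $U$.

*Step 4: Bounding the cutwidth.* We use the ultrametric $U$ of the Voronoi hierarchy. For $0\le i\le L$, take the active level $j$ with $i+T\le j<i+T+p$. Every edge of $Q_0$ with $U$-length $\delta_i$ joins two different groups of level-$j$ pieces. There are $O(B/\delta_j)$ such edges. Hence $U(Q_1)=O(L\Lambda^{T+p}B)$.

Apply Lemma 2 to $Q_1$ with $M=pL\Lambda^{T+p}$. The resulting path $Q$ costs at most $O(B/p)$ more and has cutwidth $O(LM^{\gamma_0})$. For fixed $p$ we have $2^T=O_p(L^{1+\gamma_0})$. So the cutwidth is polynomial in $L$, with an exponent that depends only on $d$. ∎

#### The approximation guarantee

Since $\beta<1$, we may increase $\alpha$ if necessary and assume $\alpha\ge1/d$. Let $P\in\mathcal F(\beta B)$, and let $\eta\in(0,1)$ be a small constant.

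Cut $P$ greedily into $O(1/\eta)$ consecutive subpaths $P_i$ that share their ends, each of which is a single edge or has cost at most $\eta B$. Let $g_i$ be the cost of the edge joining the ends of $P_i$, and put $g=\sum_ig_i$. Lemma 4 with $\varepsilon=\eta^2$ gives paths $Q_i$ whose excesses $z_i:=\rho(Q_i)-g_i$ satisfy

$$0\le z_i\le(d+1)\eta B,\qquad z:=\sum_iz_i\le d\,(\rho(P)-g)+O(\eta B).$$

Lay closed intervals of lengths $z_i$ around a circle of circumference $z$. Select the indices whose intervals meet a uniformly random arc of length $\alpha z$. If $z=0$, select all indices. Every index is selected with probability at least $\alpha$, and the selected excesses always sum to at most $\alpha z+2\max_iz_i$.

Let $X$ follow $Q_i$ for each selected $i$ and the direct edge for every other $i$. It is a simple $s$-$t$ path. As $\alpha d\ge1$,

$$\rho(X)\le g+\alpha d\,(\rho(P)-g)+O(\eta B)\le(\alpha\beta d+O(\eta))B\le B$$

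for sufficiently small $\eta$. Its cutwidth is at most some $K=O_\eta(L^\gamma)$ that does not depend on $P$. With this $K$, Algorithm 1 stores every outcome of $X$.

Write $V(P)=\{u_1,\dots,u_k\}$. Each $u_i$ lies on $X$ with probability at least $\alpha$, so submodularity and monotonicity give

$$\mathbb E[f(V(X))]\ge\sum_i\Pr[u_i\in V(X)]\,f(u_i\mid\{u_1,\dots,u_{i-1}\})\ge\alpha f(V(P)).$$

Some outcome therefore has the required value.

#### The size of the ZDD

After Step 1 of Algorithm 1, we have $|V|=O(B^d)$. While reading the labels listed for $v_i$, keep the following state:

- the cost so far;
- the selected edges with an end in $\{v_i,v_{i+1},\dots\}$;
- the partition of these edges according to the components of all selected edges.

Reject a choice that creates a cycle, a degree above two, or a cost above $B$. At label $v_i$, all its incident edges have been read. Require degree one if $v_i\in\{s,t\}$ and degree zero or two otherwise, and select $v_i$ exactly when its degree is positive. Also require that at most $K$ selected edges leave $\{v_1,\dots,v_i\}$.

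The state determines all these tests, and exactly the paths of Step 6 pass them. A state contains at most $K+2$ edges, so the total number of states over all labels is $(|V|B)^{O(K)}=2^{O_\eta(L^{\gamma+1})}$. Generating them label by label gives the ZDD within the stated time. ∎

### Proof for Theorem 2

We use the following result (Dybowski and Górka 2024, Theorem B).

> For every continuous map $\Psi:[0,1]^d\to\mathbb R^{d-1}$, some level set $\Psi^{-1}(\theta)$ contains a compact connected set that meets two opposite faces of the cube.

#### The instances

Since $\alpha d>1/\beta$, we can fix integers $k\ge3$ and $D\ge2$ with

$$D(\alpha d-d^2/k)>(D+2d+1)/\beta.\tag{6}$$

For a large integer $m$, put

$$n=4D(km+d),\qquad H=20Dk,\qquad B=\lceil m(D+2d+1)/\beta\rceil.$$

Let $V=\{0,\dots,n\}^d$, choose any distinct $s,t\in V$, and set

$$\rho(u,v)=\varphi(\|u-v\|_\infty),\qquad\varphi(z)=\min\{z,\ D+\lceil z/H\rceil\}.$$

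On nonnegative integers, $\varphi$ is nondecreasing and subadditive, and $z/H\le\varphi(z)\le z$. So $\rho$ is an integer metric. Dividing all coordinates by $Hd$ gives a $(d,Hd)$-instance with $|V|=\Theta(B^d)$. Below we keep the original coordinates and measure distances in $\ell_\infty$.

Fix a ZDD with node set $N$ that stores a subfamily of $\mathcal F(B)$ and meets the guarantee for the stated linear objectives. Let $\pi(v)\in\{1,\dots,|I|\}$ be the position of vertex $v$ in its label order.

#### Finding places where $d$ intervals of the order meet

For $x\in[0,n]^d$ and $i=0,\dots,d-1$, define the continuous function

$$\psi_i(x):=\max_{v\in V}\big(i\,\pi(v)-2d|I|\,\|x-v\|_\infty\big),$$

and let $u_i(x)$ be a maximizer. A nearest vertex has value at least $-d|I|$, and any vertex farther than $1$ has a smaller value. Hence $u_i(x)$ is within distance $1$ of $x$. Substituting each maximizer into the neighboring function gives

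$$\pi(u_{i-1}(x))\le\psi_i(x)-\psi_{i-1}(x)\le\pi(u_i(x)).\tag{7}$$

Apply the level-set theorem to $\Psi=(\psi_i-\psi_{i-1})_{i=1}^{d-1}$. We obtain $\theta\in\mathbb R^{d-1}$ and a connected set $\Gamma\subseteq\Psi^{-1}(\theta)$ that meets two opposite faces.

Take a maximal subset of $\Gamma$ with pairwise distances at least $2D$. The open balls of radius $2D$ around its points cover $\Gamma$. It therefore has at least $n/(4D)=km+d$ points, and joining those at distance at most $4D$ gives a connected graph. Choose a tree on $km+d$ points in this graph. Its total length is at most $n$.

At most $d-1$ vertices have a position in $\{\theta_1,\dots,\theta_{d-1}\}$, and each is within distance $1$ of at most one tree point. Choose a set $Y$ of $km$ tree points that avoids these exceptional points. By (7),

$$\pi(u_0(y))<\theta_1<\pi(u_1(y))<\dots<\theta_{d-1}<\pi(u_{d-1}(y))\qquad(y\in Y).$$

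The thresholds thus cut the label order into blocks $0,\dots,d-1$, and $u_i(y)$ lies in block $i$ for every $y\in Y$. A label at a threshold is assigned to the earlier block. Vertices associated with different points of $Y$ are at distance at least $2D-2\ge D$, so travel between them costs at least $D$.

#### Many objectives with cheap optimal paths

For an $m$-element set $A\subseteq Y$, let $W_A=\{u_i(y):y\in A,\ 0\le i<d\}$. It has $dm$ vertices. Travel from $s$ to $t$ through $W_A$, treating the points of $A$ in depth-first order of the tree.

Moves among the vertices of a single point cost at most $2(d-1)m$ in total. The other $m+1$ moves have total distance at most $4n+2m\le5n$. For large $m$, the cost is thus at most

$$2(d-1)m+(m+1)(D+1)+5n/H\le m(D+2d+1)\le\beta B.$$

After shortcutting any repetition of $s$ or $t$, this is a path in $\mathcal F(\beta B)$. So the ZDD has a route $R_A$ that selects at least $\alpha dm$ vertices of $W_A$.

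Split $Y$ into $m$ classes of size $k$, and consider sets $A$ with one point in each class. By the Chernoff bound, a random such set shares at least $2m/k$ points with a fixed one with probability at most $e^{-m/(3k)}$. Greedy selection therefore gives a family $\mathcal A$ of at least $e^{m/(3k)}$ sets whose pairwise intersections have size less than $2m/k$.

#### Splicing routes

For each $A\in\mathcal A$ and $i=1,\dots,d-1$, record the first node of $R_A$ whose label has position greater than $\theta_i$, or $\mathbf 1$ if there is none. Suppose that $|\mathcal A|\ge d|N|^{d-1}$. Then $d$ distinct sets $A_0,\dots,A_{d-1}$ have the same record.

For each $j\in\{0,\dots,d-1\}$, form a route that follows $R_{A_{i+j}}$ in block $i$, with indices taken modulo $d$. The common record makes this a valid route to $\mathbf 1$, so it represents a path in $\mathcal F(B)$.

These $d$ new routes together use every block of every $R_{A_l}$ once. Hence one of them, say the $j$-th, selects at least $\alpha dm$ vertices $u_i(y)$ with $y\in A_{i+j}$. The number of distinct points $y$ among them is at least

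$$\alpha dm-\binom d2\frac{2m}{k}\ge(\alpha d-d^2/k)\,m.$$

Its path therefore costs at least $D\big((\alpha d-d^2/k)m-1\big)$. By (6), this exceeds $B$ for large $m$, a contradiction. We conclude that

$$|N|>\big(e^{m/(3k)}/d\big)^{1/(d-1)}=2^{\Omega(B)}.\qquad∎$$
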